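# A small gain theorem for large scale stochastic systems: smooth ISS Lyapunov functions and bounds on the admissible noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite networks whose subsystems have input-to-state stability (ISS) Lyapunov functions in implication form. Under the hypothesis of the small gain theorem of Dashkovskiy, Rüffer and Wirth, the maximum in their construction is replaced by a smooth function that depends only on the gains. After a scaling, its second derivative obeys a bound that does not involve the number of subsystems. This extends the theorem to Itô equations whose noise satisfies an explicit bound. For linear gains and constant logarithmic decay and noise rates, the bound is optimal on every graph with a cycle, up to a universal factor. This holds for maximization with arbitrary time scales and for summation with equal time scales. For two subsystems with linear gains the threshold is found exactly.

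## 1. Introduction

Large systems are commonly assembled from many components, each of them exposed to noise. One would like to infer stability of the whole from estimates for the parts, and to know how much noise such an inference survives.

For deterministic systems the first task is solved by small gain theorems; see [9] for a survey. The Lyapunov version for two subsystems is due to Jiang, Mareels and Wang [10]. Dashkovskiy, Rüffer and Wirth [3] treated $n$ subsystems with Lyapunov functions $V_i$, where $V_i$ is only required to decrease when it exceeds a level set by a monotone gain operator $\overline\Gamma$. Their main theorem [3, Theorem 5.3] assumes a sufficiently regular path $\sigma\in\mathcal K_\infty^n$ and a function $\varphi\in\mathcal K_\infty$ with

$$\overline\Gamma(\sigma(r),\varphi(r))<\sigma(r)\qquad\text{for all } r>0. \tag{1.1}$$

It concludes that the locally Lipschitz function

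$$\max_i\ \sigma_i^{-1}(V_i(x_i)) \tag{1.2}$$

is an ISS Lyapunov function for the network.

This result has since been extended to infinite networks [13], and the existence of paths of strict decay has been characterized for finite networks [12]. These works keep the form (1.2). Continuously differentiable functions of sum type are constructed in [5, 6], starting from dissipation inequalities that hold on the whole state space. For stochastic systems there are sufficient small gain conditions based on concave gains [17], on conditional dissipativity [18], on integral ISS [7], and on monotone random dynamics [8]. We know of no earlier result that determines how much noise a given gain matrix tolerates in the implication form.

In this paper we improve [3, Theorem 5.3] in two ways and show that the improvement is close to optimal.

First, under (1.1) alone, we replace (1.2) by a smooth function of $V_1,\dots,V_n$ that is independent of the dynamics. Secondly, we estimate its second derivative and obtain a small gain theorem for Itô equations with general nonlinear gains and arbitrarily correlated noise, subject to a bound on the noise (Theorem 5.2). The case of zero noise requires nothing beyond the assumptions of [3] (Corollary 5.3).

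To describe the optimality, consider linear gains $\gamma_{ij}$ aggregated by maximization, on a graph with a cycle. Suppose that $\log V_i$ has drift at most $-a$ and noise intensity at most $b$ whenever $V_i$ exceeds its level. The deterministic condition asks that all cycle gains be less than one. If it holds, there is a unique $q_*$ for which the matrix $(\gamma_{ij}^{\,q_*})$ has spectral radius $1/e$. Theorem 6.1 shows that

- if $2a/b^2>5q_*$, every such network is exponentially ISS in the mean;
- if $2a/b^2<q_*/7$, some such network diverges almost surely.

Both constants tend to one for uniform gains on graphs whose adjacency matrices have large spectral radius. Different time scales of the subsystems enter through an explicit weight on each edge.

The idea is to construct a point of the decay set of the gain operator for each state, in place of a single path. The least such point above a vector $v$ solves $z=\max\{v,\Gamma(z)\}$; this equation is familiar from [11, 12]. We replace $\Gamma$ by a linear majorant, smooth the scalar maximum inside the equation, and take a weighted sum of the components of the solution. Only maxima of two numbers are smoothed, and a Perron vector adds up the resulting errors without a factor depending on $n$.

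Section 2 fixes the setting, and Section 3 gives an example. Section 4 introduces a quantitative small gain condition. The main results are stated in Section 5 and applied in Section 6. Two constructions are postponed: the smooth function is built in Section 7 and the unstable networks in Section 8. Section 9 treats two subsystems, and Section 10 concludes.

## 2. Preliminaries

### 2.1. Notation and conventions

Inequalities between vectors or matrices are componentwise, and $s<s'$ means strict inequality in every component. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\operatorname{spr}$ for the spectral radius. For a nonnegative matrix $A$, a number $q>0$ and a vector $\omega>0$ we set

$$A^{(q)}:=(A_{ij}^q),\qquad A_\omega:=\big(A_{ij}\max\{1,\omega_i/\omega_j\}\big).$$

The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. A *scaling* is a function in $\mathcal K_\infty$ that is $C^\infty$ with positive derivative on $(0,\infty)$. A function $V$ is *proper and positive definite* if it lies between two $\mathcal K_\infty$ functions of $\|x\|$.

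### 2.2. Problem statement

We consider the network

$$dx_i=f_i(x,u)\,dt+g_i(x,u)\,dw,\qquad x_i\in\mathbb R^{N_i},\quad i=1,\dots,n, \tag{2.1}$$

with state $x=(x_1,\dots,x_n)$. Here $w$ is a $d$-dimensional standard Wiener process. It is shared by the subsystems, so their noise terms may be correlated in any way.

The coefficients are continuous. For statements about solutions we also take them locally Lipschitz in $x$, locally uniformly in $u$. Inputs are progressively measurable and bounded by a constant $\|u\|_\infty$. For a function $U$ that is $C^2$ near $x$ put

$$\mathcal LU=\nabla U\,f+\tfrac12\operatorname{tr}(g^T\nabla^2U\,g),\qquad \mathcal NU=\nabla U\,g .$$

### 2.3. Stability

A *candidate* is a continuous, proper and positive definite function that is $C^2$ away from the origin.

**Definition 2.1.** A candidate $V$ is an *ISS Lyapunov function* for (2.1) if there are $\gamma\in\mathcal K$ and a continuous positive definite function $\alpha$ such that, for $x\ne0$,

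$$V(x)\ge\gamma(\|u\|)\ \Longrightarrow\ \mathcal LV(x,u)\le-\alpha(V(x)).$$

This is the usual notion for Itô equations, cf. [15]. If $g\equiv0$, we also admit functions that are only locally Lipschitz away from the origin, and impose all inequalities at points of differentiability. We call this the *Lipschitz case*. It is the setting of [3].

### 2.4. Gain operators

A *gain operator* is a continuous monotone map $\overline\Gamma:\mathbb R_+^{n}\times\mathbb R_+\to\mathbb R^n_+$ with $\overline\Gamma(0,0)=0$. This includes the operators built from monotone aggregation functions in [3]. Given candidates $V_i$ on $\mathbb R^{N_i}$, the *decay region* of subsystem $i$ is

$$\mathcal D_i=\big\{(x,u):\ x_i\neq0,\ \ V_i(x_i)\ge\overline\Gamma_i\big(V_1(x_1),\dots,V_n(x_n),\|u\|\big)\big\}.$$

All estimates for subsystem $i$ will be assumed on $\mathcal D_i$ only. Outside this set, no bound is imposed on its drift or its noise.

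### 2.5. A smooth maximum

We smooth the maximum by integration against a density, as in [1]. Let $\psi$ be the convolution of the uniform density on $[0.49,0.99]$ with a smooth probability density supported in $[-0.005,0.005]$. Then $\psi\le2$ and $\int\psi(\tau)\tau^{-1}d\tau\le2\log(0.995/0.485)<3/2$. Define

$$m(s,t)=\int\max\{s,t/\tau\}\,\psi(\tau)\,d\tau,\qquad s\in\mathbb R,\ t\ge0 .$$

This function is convex, monotone, homogeneous of degree one, and $C^\infty$ for $t>0$. It is independent of $s$ in a neighborhood of every point with $s\le t$ and $t>0$. For $s,t>0$ differentiation gives $m_{ss}=t\,\psi(t/s)/s^2$. Hence, for $s\ge0$ and $t>0$,

$$s\le m=s\,m_s+t\,m_t,\qquad 0\le m_s\le1,\qquad 0\le m_t\le\tfrac32,\qquad 0\le s^2m_{ss}\le2t. \tag{2.2}$$

## 3. An example

Let $w_1,\dots,w_n$ be independent, let $0<\gamma<1$ and $K>0$, and consider the scalar subsystems

$$dx_i=\Big[-x_i+K\big(\gamma\max_{j\ne i}|x_j|-|x_i|\big)_+\Big]dt+b\,x_i\,dw_i. \tag{3.1}$$

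Take $V_i=|x_i|$. In the region $V_i\ge\gamma\max_{j\neq i}V_j$ the coupling vanishes. For $b=0$ the network is therefore globally asymptotically stable for all $n$ and $K$, by [3].

For $b>0$ the argument breaks down, because (1.2) gains a nonnegative local time term whenever the maximizing index changes. The conclusion fails as well. For $\gamma=1/2$ and $b=1$ we have $\mathcal L(x_i^2)=-x_i^2$ on $\mathcal D_i$. Nevertheless, for $n=100$ and large $K$, all solutions with positive initial values diverge almost surely. This is Proposition 8.2 with $a=3/2$ and $q=4$.

A stochastic small gain condition must thus take into account how many cycles there are, as well as their gains.

## 4. Monotone operators and scaled small gain conditions

The vector $\omega$ in the next definition will describe the time scales of the subsystems.

**Definition 4.1.** Let $\theta>0$ and $\omega>0$. A gain operator satisfies the *scaled small gain condition* $(\mathrm{SGC}_{\theta,\omega})$ if there are scalings $\rho_1,\dots,\rho_n$, a nonnegative matrix $A$ and $\chi\in\mathcal K_\infty$ such that $\operatorname{spr}(A_\omega)<\theta$ and

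$$\rho_i\big(\overline\Gamma_i(s,r)\big)\le\sum_jA_{ij}\,\rho_j(s_j)+\chi(r)\qquad\text{for all } i,s,r. \tag{4.1}$$

Although (4.1) involves a matrix, it is no more restrictive than (1.1). The proof rescales the Lyapunov functions, a standard device in ISS theory, cf. [16].

**Proposition 4.2.** For a gain operator the following are equivalent.

1. There are $\sigma\in\mathcal K_\infty^n$ and $\varphi\in\mathcal K_\infty$ satisfying (1.1).
2. $(\mathrm{SGC}_{\theta,\omega})$ holds for all $\theta>0$ and $\omega>0$.
3. $(\mathrm{SGC}_{1,\mathbf 1})$ holds.

*Proof.* Assume 1. The function $\eta(r)=\max_i\sigma_i^{-1}(\overline\Gamma_i(\sigma(r),\varphi(r)))$ is continuous and nondecreasing, and $\eta(r)<r$ for $r>0$. So $\vartheta=(\mathrm{id}+\eta)/2$ belongs to $\mathcal K_\infty$, and $\eta<\vartheta<\mathrm{id}$ on $(0,\infty)$.

Take $r_0=1$ and $r_1\in(1,\vartheta^{-1}(1))$, and define $r_k$ for $k\in\mathbb Z$ by $r_k=\vartheta(r_{k+2})$. This sequence is strictly increasing. Its limits are $0$ and $\infty$, since $\vartheta$ has no positive fixed point. Given $\Lambda>1$, choose scalings $\rho_i$ and $\chi\in\mathcal K_\infty$ by interpolation so that

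$$\rho_i(\sigma_i(r_k))=\chi(\varphi(r_k))=\Lambda^k,\qquad k\in\mathbb Z.$$

For $(s,r)\ne0$ let $M=\max\{\rho_1(s_1),\dots,\rho_n(s_n),\chi(r)\}$, and choose $k$ with $\Lambda^{k+1}<M\le\Lambda^{k+2}$. Then $(s,r)\le(\sigma(r_{k+2}),\varphi(r_{k+2}))$, so $\overline\Gamma_i(s,r)\le\sigma_i(r_k)$. It follows that $\rho_i(\overline\Gamma_i(s,r))\le\Lambda^k<M/\Lambda$. Thus (4.1) holds with $A_{ij}=1/\Lambda$, and a large $\Lambda$ gives 2.

Clearly 2 implies 3. If 3 holds, put $\xi=2(I-A)^{-1}\mathbf 1>0$, $\sigma_i(r)=\rho_i^{-1}(r\xi_i)$ and $\varphi=\chi^{-1}$. Then $\rho_i(\overline\Gamma_i(\sigma(r),\varphi(r)))\le r\xi_i-r$, which yields (1.1). ∎

## 5. Lyapunov functions

This section contains the two main results. The first provides the function that replaces the maximum, and the second is the small gain theorem. Put

$$\kappa(\theta)=\frac{4\theta}{(1-3\theta/2)^2},\qquad 0\le\theta<\tfrac23 .$$

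**Theorem 5.1.** Let $A\ge0$, $\omega>0$ and $\operatorname{spr}(A_\omega)<\theta<2/3$. There exist $\varepsilon\in(0,1]$ and a continuous function $W:\mathbb R^n_+\to\mathbb R_+$ that is convex, monotone and homogeneous of degree one, and is positive and $C^\infty$ on $\mathbb R^n_+\setminus\{0\}$. For each $v\ne0$ there is a set of indices $I(v)$ with the following properties.

1. For $i\in I(v)$ we have $(Av)_i+\varepsilon W(v)<v_i\le W(v)/\varepsilon$.
2. Near $v$, the function $W$ depends only on the coordinates in $I(v)$.
3. If the rows of $H\in\mathbb R^{n\times d}$ satisfy $\|H_i\|^2\le\omega_iv_i^2$ for $i\in I(v)$, then

$$\tfrac12\operatorname{tr}\big(H^T\nabla^2W(v)H\big)\le\kappa(\theta)\sum_i\omega_iv_i\,\partial_iW(v). \tag{5.1}$$

The proof is given in Section 7, where $W$ is obtained from a geometrically convergent iteration. Note that the constant in (5.1) depends on $\theta$ only.

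**Theorem 5.2.** Consider (2.1) with candidates $V_i$ and a gain operator satisfying $(\mathrm{SGC}_{\theta,\omega})$ with $\theta<2/3$. Let $W$ and $\varepsilon$ be given by Theorem 5.1, and put $v_i=\rho_i\circ V_i$. Assume that there are continuous functions $\alpha,\beta:(0,\infty)\to\mathbb R_+$ such that

$$\mathcal Lv_i\le-\omega_i\,\alpha(v_i)\,v_i,\qquad\|\mathcal Nv_i\|^2\le\omega_i\,\beta(v_i)^2v_i^2\qquad\text{on }\mathcal D_i \tag{5.2}$$

for all $i$, and

$$\delta(r):=\min_{[\varepsilon r,\,r/\varepsilon]}\alpha\ -\ \kappa(\theta)\max_{[\varepsilon r,\,r/\varepsilon]}\beta^2\ >0\qquad\text{for all } r>0. \tag{5.3}$$

Then $V(x)=W(v_1(x_1),\dots,v_n(x_n))$ is an ISS Lyapunov function. More precisely, for $x\ne0$,

$$V(x)\ge\chi(\|u\|)/\varepsilon\ \Longrightarrow\ \mathcal LV\le-\omega_{\min}\,\delta(V)\,V. \tag{5.4}$$

This also holds in the Lipschitz case. If all $V_i$ are $C^k$ away from the origin, $1\le k\le\infty$, then so is $V$.

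If the $V_i$ are $C^2$ away from the origin and $\alpha,\beta$ are constant, then (5.3) reads $\alpha>\kappa(\theta)\beta^2$. In this case all solutions exist for all time, and

$$\mathbb E\,V(x(t))\le e^{-\delta_0t}V(x(0))+C\,\chi(\|u\|_\infty)/\varepsilon, \tag{5.5}$$

where $\delta_0=\omega_{\min}(\alpha-\kappa(\theta)\beta^2)$ and $C=\frac32+\omega_{\max}\beta^2/\delta_0$.

We refer to (5.5) as *exponential ISS in the mean*.

*Proof.* By homogeneity and positivity, $W(v)$ lies between two positive multiples of $\max_iv_i$. Hence $V$ is proper and positive definite.

Fix $x\neq0$ and write $v=v(x)$ and $I=I(v)$. Near $x$, the function $V$ depends only on the $x_i$ with $i\in I$, and these are nonzero. This proves the regularity assertions.

Suppose that $\chi(\|u\|)\le\varepsilon V(x)$. For $i\in I$, property 1 and (4.1) give

$$v_i>(Av)_i+\chi(\|u\|)\ge\rho_i\big(\overline\Gamma_i(V_1,\dots,V_n,\|u\|)\big). \tag{5.6}$$

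So $(x,u)\in\mathcal D_i$. Property 1 also gives $v_i\in[\varepsilon V,V/\varepsilon]$. Let $\underline\alpha$ be the minimum of $\alpha$ and $\overline\beta$ the maximum of $\beta$ on this interval. Let $H$ have the rows $\mathcal Nv_i$ for $i\in I$, and zero rows otherwise. The chain rule, (5.2) and (5.1) yield

$$\mathcal LV=\sum_{i\in I}\partial_iW\,\mathcal Lv_i+\tfrac12\operatorname{tr}(H^T\nabla^2W\,H)\le-\big(\underline\alpha-\kappa(\theta)\overline\beta^{\,2}\big)\sum_i\omega_iv_i\,\partial_iW .$$

By Euler's identity the last sum is at least $\omega_{\min}V$. This proves (5.4). The function $\min\{r,\omega_{\min}\delta(r)r\}$ serves as the rate in Definition 2.1.

In the Lipschitz case, the strict inequality (5.6) persists near $x$. By continuity, the first inequality in (5.2) therefore holds for every element of the Clarke gradient of $v_i$ at $x_i$, for $i\in I$. The chain rule for Clarke gradients [2, Chapter 2] gives the same estimate, without the second order term.

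Now let $\alpha$ and $\beta$ be constant. Under the premise of (5.4) we also have $\|\mathcal NV\|^2\le\omega_{\max}\beta^2V^2$. Fix $r>\chi(\|u\|_\infty)/\varepsilon$ and set $\tilde V=m(V,r)$. This function is constant on a neighborhood of $\{V\le r\}$, so it is $C^2$ everywhere. By (2.2) and (5.4),

$$\mathcal L\tilde V\le-\delta_0\,m_sV+\omega_{\max}\beta^2r\le-\delta_0\tilde V+\delta_0Cr .$$

If $T_k$ is the exit time from the ball of radius $k$, Itô's formula gives

$$\mathbb E\big[e^{\delta_0(t\wedge T_k)}\tilde V(x(t\wedge T_k))\big]\le\tilde V(x(0))+Cr(e^{\delta_0t}-1).$$

Since $\tilde V$ is radially unbounded, $T_k\to\infty$ almost surely. Fatou's lemma and $V\le\tilde V\le V+\frac32r$ give $\mathbb EV(x(t))\le e^{-\delta_0t}V(x(0))+Cr$. Letting $r$ decrease to $\chi(\|u\|_\infty)/\varepsilon$ proves (5.5). ∎

We now compare this with [3, Theorem 5.3].

**Corollary 5.3 (Smoothness and noise under the path condition).** Assume that (1.1) holds for some $\sigma\in\mathcal K_\infty^n$ and $\varphi\in\mathcal K_\infty$. Then there is a function $\mathcal W$, of class $C^\infty$ on $\mathbb R^n_+\setminus\{0\}$ and depending only on $\overline\Gamma$, with the following property. For all continuous positive definite functions $\alpha_1,\dots,\alpha_n$ there are continuous functions $\beta_i:(0,\infty)\to(0,\infty)$ such that $\mathcal W(V_1,\dots,V_n)$ is an ISS Lyapunov function for every network satisfying

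$$\mathcal LV_i\le-\alpha_i(V_i),\qquad\|\mathcal NV_i\|\le\beta_i(V_i)\qquad\text{on }\mathcal D_i .$$

This includes the Lipschitz case, where the second inequality is void.

*Proof.* By Proposition 4.2, $(\mathrm{SGC}_{1/3,\mathbf 1})$ holds. Set $\mathcal W(s)=W(\rho_1(s_1),\dots,\rho_n(s_n))$. Away from the origin this function depends locally only on positive coordinates, so it is smooth there. Define

$$\alpha(r)=\min_i\frac{(\rho_i'\alpha_i)(\rho_i^{-1}(r))}{2r},\qquad\beta(r)^2=\frac1{2\kappa(1/3)}\min_{[\varepsilon^2r,\,r/\varepsilon^2]}\alpha .$$

Then (5.3) holds. Choose $\beta_i>0$ so small that $|\rho_i''|\beta_i^2\le\rho_i'\alpha_i$ and $\rho_i'\beta_i\le\beta(\rho_i)\rho_i$. Since $\mathcal Lv_i=\rho_i'\mathcal LV_i+\frac12\rho_i''\|\mathcal NV_i\|^2$ and $\mathcal Nv_i=\rho_i'\mathcal NV_i$, we obtain (5.2). ∎

## 6. Applications of the small gain theorem

### 6.1. Linear gains

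Let $\gamma=(\gamma_{ij})$ be a nonnegative matrix with zero diagonal whose graph contains a cycle, and let $\gamma_u\in\mathcal K_\infty$. We consider two cases, each under its deterministic small gain condition.

**Maximization.** Here $\overline\Gamma_i(s,r)=\max\{\max_j\gamma_{ij}s_j,\gamma_u(r)\}$, and $\omega>0$ is arbitrary. The largest geometric mean $\lambda$ of the gains along a cycle is assumed to be less than one. We set

$$R(q)=\operatorname{spr}\big((\gamma^{(q)})_\omega\big).$$

**Summation.** Here $\overline\Gamma_i(s,r)=\sum_j\gamma_{ij}s_j+\gamma_u(r)$ and $\omega=\mathbf 1$. We assume $\operatorname{spr}(\gamma)<1$ and set

$$R(q)=\operatorname{spr}(\gamma^{(q)})\quad(q\le1),\qquad R(q)=\operatorname{spr}(\gamma)^q\quad(q\ge1).$$

For a nonnegative matrix $M$, a positive vector $\xi$ and $t\ge1$, the inequality $M\xi\le\theta\xi$ implies $\sum_jM_{ij}^t\xi_j^t\le\theta^t\xi_i^t$. Hence $\operatorname{spr}(M^{(t)})\le\operatorname{spr}(M)^t$. As the time scale weights are at least one, we get in both cases

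$$R(tq)\le R(q)^t,\qquad t\ge1. \tag{6.1}$$

For maximization we also have

$$\lambda^q\le R(q),\qquad R(q+h)\le\lambda^hR(q),\qquad h\ge0. \tag{6.2}$$

The first inequality follows by keeping only the edges of a maximizing cycle. For the second, let $\xi_i$ be the largest product of entries of $\gamma/\lambda$ along a path starting at $i$, the empty path included. Replacing $\gamma_{ij}$ by $\gamma_{ij}\xi_j/\xi_i$ leaves $R$ unchanged and makes every entry at most $\lambda$. (The resulting limit $R(q)^{1/q}\to\lambda$ is classical [4].)

The function $R$ is continuous, $R(0+)\ge1$, and $R(q)\to0$ as $q\to\infty$. By (6.1) there is exactly one $q_*>0$ with

$$R(q_*)=1/e .$$

For constants $a,b>0$ consider all networks with candidates $V_i$ such that

$$\mathcal L\log V_i\le-\omega_ia,\qquad\|\mathcal N\log V_i\|^2\le\omega_ib^2\qquad\text{on }\mathcal D_i. \tag{6.3}$$

Up to a change of the time unit, this class depends on $a$ and $b$ only through

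$$p=2a/b^2 .$$

We call $p$ *safe* if there are $q>0$ and $W$ as in Theorem 5.1 such that, for every network in the class, $W(V_1^q,\dots,V_n^q)$ is an ISS Lyapunov function and satisfies an estimate (5.5).

We call $p$ *unsafe* if the class contains a network without input such that $\liminf_{t\to\infty}t^{-1}\log\|x(t)\|>0$ almost surely for every initial state $x(0)>0$. Our examples have scalar subsystems, globally Lipschitz coefficients and independent noises.

**Theorem 6.1.** In both cases above, every $p>5q_*$ is safe and every $p<q_*/7$ is unsafe.

For maximization put $L=\log(1/\lambda)$ and $D=q_*L$. Then $D\ge1$, and

$$pL>D+\log D+6\ \Longrightarrow\ p\text{ is safe},\qquad pL<D-\log D-6\ \Longrightarrow\ p\text{ is unsafe}.$$

*Proof of the safety assertions.* We first show that $p$ is safe if, for some $q>0$,

$$R(q)<\tfrac23\qquad\text{and}\qquad p>q\big(1+2\kappa(R(q))\big). \tag{6.4}$$

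Choose $\theta\in(R(q),2/3)$ with $p>q(1+2\kappa(\theta))$, and take $\rho_i(s)=s^q$. For maximization, and for summation with $q\le1$, inequality (4.1) holds with $A=\gamma^{(q)}$ and $\chi=\gamma_u^q$.

For summation with $q>1$, choose $\lambda'>\operatorname{spr}(\gamma)$ with $\lambda'^q<\theta$, and $\xi>0$ with $\gamma\xi<\lambda'\xi$. The matrix $P_{ij}=\gamma_{ij}\xi_j/(\lambda'\xi_i)$ has row sums less than one. Assigning the remaining weight to the input term, Jensen's inequality gives

$$\overline\Gamma_i(s,r)^q\le\lambda'^q\sum_jP_{ij}(\xi_i/\xi_j)^qs_j^q+C'\gamma_u(r)^q$$

for a constant $C'$. The matrix on the right has spectral radius at most $\lambda'^q$.

So $(\mathrm{SGC}_{\theta,\omega})$ holds in every case. By (6.3), the functions $v_i=V_i^q$ satisfy (5.2) with $\alpha=qa-q^2b^2/2$ and $\beta=qb$. The inequality $\alpha>\kappa(\theta)\beta^2$ is the same as $p>q(1+2\kappa(\theta))$. Theorem 5.2 shows that $p$ is safe.

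Now take $q=3q_*$. Then $R(q)\le e^{-3}$ by (6.1), and $2\kappa(e^{-3})<1/2$. So (6.4) holds for $p>5q_*$.

For maximization, (6.2) gives $D\ge1$. Take $q=(D+1+\log D)/L$. Then $qL\le2D$, and $R(q)\le e^{-2}/D$ by (6.2). Hence $2\kappa(R(q))\le2/D$ and

$$qL\big(1+2\kappa(R(q))\big)\le D+\log D+5 .$$

This proves the last safety assertion. ∎

The assertions on unsafe values are proved in Section 8.

### 6.2. Nonlinear gains with a uniform margin

The next result expresses the admissible noise in terms of the path used in [3].

**Corollary 6.2.** Let $G$ be an adjacency matrix with zero diagonal whose graph contains a cycle, and let $\overline\Gamma_i$ depend on $s_j$ only if $G_{ij}=1$. Let $\sigma_1,\dots,\sigma_n$ be scalings, $\varphi\in\mathcal K_\infty$ and $L>0$, and assume

$$\overline\Gamma(\sigma(r),\varphi(r))\le\sigma(e^{-L}r),\qquad r\ge0.$$

Suppose that on $\mathcal D_i$ the two inequalities in (6.3) hold for $\sigma_i^{-1}\circ V_i$ in place of $V_i$. Put $D=1+\log\operatorname{spr}(G_\omega)$.

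If $2aL/b^2>D+\log D+6$, the network has an ISS Lyapunov function satisfying an estimate (5.5). If $2aL/b^2<D-\log D-6$, there are a gain operator and a network that satisfy these assumptions with the same $G,\sigma,\varphi,L,\omega,a,b$, and whose solutions with positive initial states diverge almost surely.

*Proof.* By monotonicity,

$$\overline\Gamma_i(s,r)\le\sigma_i\Big(e^{-L}\max\big\{\max_{j:\,G_{ij}=1}\sigma_j^{-1}(s_j),\ \varphi^{-1}(r)\big\}\Big). \tag{6.5}$$

So the candidates $\sigma_i^{-1}\circ V_i$ satisfy (6.3) for maximization with $\gamma=e^{-L}G$ and $\gamma_u=e^{-L}\varphi^{-1}$. Here $R(q)=e^{-Lq}\operatorname{spr}(G_\omega)$, whence $q_*L=D$. Theorem 6.1 gives the first assertion. For the second, take the unstable network of Section 8, the candidates $V_i=\sigma_i(|x_i|)$, and the right-hand side of (6.5) as the gain operator. ∎

For example (3.1) we have $p=1+2/b^2$ and $D=1+\log(n-1)$. Stability for all $K$ thus holds or fails according as $(1+2/b^2)\log(1/\gamma)$ lies above or below $\log n$, up to an error of order $\log\log n$.

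## 7. Construction of the smooth function

*Proof of Theorem 5.1.* Choose $\varepsilon_0>0$ such that $B=A+\varepsilon_0\mathbf 1\mathbf 1^T$ satisfies $\operatorname{spr}(B_\omega)\le\theta$. Let $c>0$ be a left Perron vector of $B_\omega$ with $\max_ic_i=1$. By the definition of $B_\omega$,

$$\sum_ic_iB_{ij}\le\theta c_j,\qquad\sum_ic_i\omega_iB_{ij}\le\theta c_j\omega_j\qquad\text{for all }j. \tag{7.1}$$

Put $\varepsilon=\min\{\varepsilon_0,c_1,\dots,c_n\}$ and $\nu=1-3\theta/2$.

*Step 1: definition.* For $v\in\mathbb R^n_+$ consider the equations

$$z_i=m\big(v_i,(Bz)_i\big),\qquad i=1,\dots,n. \tag{7.2}$$

By (2.2) and (7.1), the right-hand side is a contraction of $\mathbb R^n_+$ in the norm $\sum_ic_i|z_i|$, with constant $3\theta/2$. So (7.2) has a unique solution $z(v)\ge v$, which depends continuously on $v$. Define

$$W(v)=c^Tz(v).$$

The iterates starting from $z=0$ are componentwise convex, monotone and homogeneous of degree one in $v$. The same is therefore true of $z$ and $W$. Also $W(v)\ge c^Tv>0$ for $v\ne0$.

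*Step 2: the first derivative.* Let $v\ne0$. Then $t:=Bz(v)>0$, so $m$ is smooth near each point $(v_i,t_i)$. Let $M_s$ and $M_t$ be the diagonal matrices formed by $m_s$ and $m_t$ at these points. Since $\operatorname{spr}(M_tB)\le3\theta/2<1$, the implicit function theorem shows that $z$ is $C^\infty$ near $v$. Its Jacobian $J$ satisfies

$$J=(I-M_tB)^{-1}M_s\ge M_s\ge0,\qquad Jv=z,\qquad\nabla W=c^TJ. \tag{7.3}$$

Set $I(v)=\{i:v_i>t_i\}$. For $i\in I(v)$ we have

$$v_i>(Az)_i+\varepsilon_0\mathbf 1^Tz\ge(Av)_i+\varepsilon W,\qquad v_i\le z_i\le W/c_i .$$

This is property 1. If $i\notin I(v)$, then $m_s$ vanishes near $(v_i,t_i)$. So the $i$th column of $J$ vanishes near $v$, which gives property 2.

*Step 3: the second derivative.* By homogeneity, the Hessian of $m$ at $(s,t)$ is the quadratic form $(h,k)\mapsto m_{ss}\,(h-sk/t)^2$. Let $H$ be as in property 3, and put $\zeta_i=\operatorname{tr}(H^T\nabla^2z_i\,H)$. Differentiate (7.2) twice along each column of $H$ and add the results. This gives

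$$\zeta=M_tB\zeta+e,\qquad e_i=m_{ss}(v_i,t_i)\,\Big\|H_i-\frac{v_i}{t_i}(BJH)_i\Big\|^2\ge0 .$$

Hence $\zeta\ge0$, and (7.1) yields

$$\operatorname{tr}(H^T\nabla^2W\,H)=c^T\zeta\le c^Te/\nu. \tag{7.4}$$

The columns of $J$ outside $I(v)$ vanish, and $\sum_j(BJ)_{ij}v_j=t_i$ by (7.3). The Cauchy–Schwarz inequality therefore gives

$$\|(BJH)_i\|^2\le\Big(\sum_j(BJ)_{ij}\sqrt{\omega_j}\,v_j\Big)^2\le t_i\sum_j(BJ)_{ij}\,\omega_jv_j .$$

For $i\notin I(v)$ we have $e_i=0$. For $i\in I(v)$ we use $v_i^2m_{ss}\le2t_i$ and $\|y-y'\|^2\le2\|y\|^2+2\|y'\|^2$. In both cases

$$e_i\le4\omega_it_i+4\sum_j(BJ)_{ij}\,\omega_jv_j .$$

Write $Q=\sum_j\omega_jv_j\,\partial_jW$ and $Z=\sum_jc_j\omega_jz_j$. The two inequalities in (7.1) give

$$c^Te\le4\theta Z+4\theta Q. \tag{7.5}$$

It remains to bound $Z$. By (2.2) we have $z_j\le(M_s)_{jj}v_j+\frac32(Bz)_j$, and by (7.3) we have $c_j(M_s)_{jj}\le\partial_jW$. Multiply the first inequality by $c_j\omega_j$, sum over $j$, and use (7.1). This gives $Z\le Q+\frac32\theta Z$, that is, $Z\le Q/\nu$.

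Since $\nu\le1$, (7.4) and (7.5) now yield $c^T\zeta\le8\theta Q/\nu^2$. This is (5.1). ∎

## 8. Construction of unstable networks

### 8.1. A technical lemma

We use a test function of Chetaev type, cf. [14]. A strong coupling makes it sufficient to test this function near the decay set of the gain operator. Below, $e^y$ and $|x|$ are taken componentwise.

**Lemma 8.1.** Let $\Gamma:\mathbb R^n_+\to\mathbb R^n_+$ be globally Lipschitz, let $a_i>0$, and let $\beta_i\in\mathbb R^{1\times d}$. Put

$$\mathcal L_0U=-\sum_ia_i\,\partial_iU+\tfrac12\sum_{i,j}\beta_i\beta_j^T\,\partial_{ij}U,\qquad\Psi_\eta=\{y\in\mathbb R^n:\Gamma(e^y)\le e^\eta e^y\}.$$

Let $U\in C^2(\mathbb R^n)$ be convex, with a gradient that is everywhere a probability vector. Assume that $\mathcal L_0U\ge\delta$ on $\Psi_\eta$ for some $\delta,\eta>0$. Then, for all large $K$, the solutions of

$$dx_i=\Big[\big(\tfrac12\|\beta_i\|^2-a_i\big)x_i+K\big(\Gamma_i(|x|)-|x_i|\big)_+\Big]dt+x_i\beta_i\,dw \tag{8.1}$$

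with $x(0)>0$ satisfy $\liminf_{t\to\infty}t^{-1}\log\|x(t)\|>0$ almost surely.

Moreover, $\mathcal L\log|x_i|=-a_i$ and $\mathcal N\log|x_i|=\beta_i$ whenever $x_i\ne0$ and $|x_i|\ge\Gamma_i(|x|)$.

*Proof.* The last assertion is a direct computation. The coefficients of (8.1) are globally Lipschitz. The coupling term is nonnegative, so variation of constants shows that $x(t)$ stays positive. The process $y=\log x$ satisfies

$$dy_i=\big[-a_i+K(e^{-y_i}\Gamma_i(e^y)-1)_+\big]dt+\beta_i\,dw .$$

Let $\tilde U=(1-\tau)U+\frac\tau n\sum_iy_i$, where $\tau\in(0,1)$ is so small that $\mathcal L_0\tilde U\ge\delta/2$ on $\Psi_\eta$. By convexity, $\mathcal L_0\tilde U\ge-\max_ia_i$ everywhere.

The coupling contributes a nonnegative term to the drift of $\tilde U(y)$. Outside $\Psi_\eta$ this term is at least $K(e^\eta-1)\tau/n$. For large $K$ the drift is therefore at least $\delta/2$ everywhere.

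The martingale part of $\tilde U(y(t))$ has quadratic variation at most $t\max_i\|\beta_i\|^2$, so it is $o(t)$ almost surely. The claim follows from $\tilde U(y)\le\tilde U(0)+\max_iy_i$. ∎

In the rest of this section we take $\Gamma=\overline\Gamma(\cdot,0)$, $d=n$ and $a_i=\omega_ia$, and we let $\beta_i$ be $b\sqrt{\omega_i}$ times the $i$th unit row vector. Then the noises are independent, and (8.1) satisfies (6.3) with $V_i=|x_i|$.

### 8.2. Maximization

**Proposition 8.2.** For maximization, $p$ is unsafe if $p<qR(q)/(2+R(q))$ for some $q>0$.

*Proof.* Choose $\eta>0$ such that $R'=e^{-q\eta}R(q)$ still satisfies $p<qR'/(2+R')$. Let $c\ge0$, $c\ne0$, be a left eigenvector of $(\gamma^{(q)})_\omega$ for the eigenvalue $R(q)$. The function

$$U(y)=\frac1q\log\sum_ic_ie^{qy_i}$$

is convex, and its gradient is the probability vector $\pi$ with $\pi_i$ proportional to $c_ie^{qy_i}$. We have $\mathcal L_0U=-aQ+\frac12qb^2S$, where

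$$Q=\sum_i\omega_i\pi_i,\qquad S=\sum_i\omega_i\pi_i(1-\pi_i)=\frac12\sum_j\pi_j\sum_{i\ne j}(\omega_i+\omega_j)\pi_i .$$

On $\Psi_\eta$ we have $e^{qy_i}\ge e^{-q\eta}\gamma_{ij}^qe^{qy_j}$. Also $\omega_i+\omega_j\ge\omega_j\max\{1,\omega_i/\omega_j\}$ and $\gamma_{jj}=0$. The eigenvector equation therefore gives

$$\sum_{i\ne j}(\omega_i+\omega_j)\pi_i\ge R'\omega_j\pi_j\qquad\text{for all } j.$$

It follows that $S\ge\frac12R'\sum_j\omega_j\pi_j^2=\frac12R'(Q-S)$, so $S\ge R'Q/(2+R')$. Hence

$$\mathcal L_0U\ge\frac{b^2}2\Big(\frac{qR'}{2+R'}-p\Big)\omega_{\min}>0\qquad\text{on }\Psi_\eta,$$

and Lemma 8.1 applies. ∎

### 8.3. Summation

**Proposition 8.3.** For summation, put $\ell_0=\log(1/\operatorname{spr}(\gamma))$. Every $p<1/(e\ell_0)$ is unsafe.

*Proof.* Choose $\eta\in(0,1)$ such that $p<(1-\eta)/(e\ell)$, where $\ell=\ell_0+\eta$. Choose an irreducible principal submatrix of $\gamma$ with the same spectral radius. All indices below run over its index set.

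Let $\xi>0$ be its right Perron vector. The matrix $P_{ij}=e^{\ell_0}\gamma_{ij}\xi_j/\xi_i$ is stochastic and has zero diagonal. Let $\mu$ be its stationary distribution, and put

$$\tilde y_i=y_i-\log\xi_i,\qquad h_i=\tilde y_i-(P\tilde y)_i+\ell .$$

Then $\sum_i\mu_ih_i=\ell$. On $\Psi_\eta$ we have $e^{\tilde y_i+\ell}\ge\sum_jP_{ij}e^{\tilde y_j}$, so $h_i\ge0$ by Jensen's inequality.

Define $F$, up to a constant, by

$$F'(h)=1-(1-\eta)e^{-h/\ell}\quad(h\ge0),\qquad F'(h)=\eta\,e^{(1-\eta)h/(\eta\ell)}\quad(h\le0).$$

This function is convex and $C^2$, and $0<F'<1$. So $U(y)=\sum_i\mu_i\big(y_i+F(h_i)\big)$ is convex. Its partial derivatives

$$\partial_jU=\mu_j+\mu_jF'(h_j)-\sum_i\mu_iP_{ij}F'(h_i)$$

are nonnegative and add up to one. Since $P_{ii}=0$, a second use of Jensen's inequality gives, on $\Psi_\eta$,

$$\Delta U=\sum_i\mu_iF''(h_i)\Big(1+\sum_jP_{ij}^2\Big)\ge\frac{1-\eta}\ell\sum_i\mu_ie^{-h_i/\ell}\ge\frac{1-\eta}{e\ell}>p .$$

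As $\mathcal L_0U=\frac12b^2(\Delta U-p)$, Lemma 8.1 applies. ∎

### 8.4. End of the proof of Theorem 6.1

For maximization, Proposition 8.2 with $q=q_*$ shows that every $p<q_*/(2e+1)$ is unsafe, and $2e+1<7$.

Next take $q=(D-\log D)/L>0$. By (6.2) we have $R(q)\ge D/e$, so

$$qL\,\frac{R(q)}{2+R(q)}\ge(D-\log D)\frac D{D+2e}\ge D-\log D-6 .$$

Proposition 8.2 now gives the second assertion on unsafe values.

For summation with $q_*\le1$, the number $q_*$ is the same as for maximization with $\omega=\mathbf 1$. The decay regions for summation are smaller, so the unstable network for maximization belongs to the class. If $q_*>1$, then $q_*=1/\ell_0$, and Proposition 8.3 shows that every $p<q_*/e$ is unsafe. ∎

## 9. Remarks for the case of two subsystems

For $n=2$ both constructions reduce to one scalar equation, and the threshold can be computed.

**Theorem 9.1.** Let $n=2$ and $\overline\Gamma_i(s,r)=\max\{\gamma_{ij}s_j,\gamma_u(r)\}$ for $j\ne i$, with positive gains and $\gamma_{12}\gamma_{21}<1$. Given $a_i,b_i>0$, consider the networks satisfying

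$$\mathcal L\log V_i\le-a_i,\qquad\|\mathcal N\log V_i\|\le b_i\qquad\text{on }\mathcal D_i .$$

Put

$$\ell_c=\frac{(b_1+b_2)^2}2\cdot\frac{\log a_1-\log a_2}{a_1-a_2},$$

where the last quotient is $1/a_1$ if $a_1=a_2$.

If $\gamma_{12}\gamma_{21}<e^{-\ell_c}$, every such network has an ISS Lyapunov function with a linear decay rate. If $\gamma_{12}\gamma_{21}>e^{-\ell_c}$, one of them, driven by a single Wiener process, diverges almost surely from every positive initial state.

*Proof.* Let $\bar a(\pi)=\pi a_1+(1-\pi)a_2$ and

$$F(\pi)=\frac{(b_1+b_2)^2}2\int_0^\pi\frac{ds}{\bar a(s)} .$$

This is a diffeomorphism of $[0,1]$ onto $[0,\ell_c]$. For a smooth nondecreasing function $k:\mathbb R\to[0,\ell_c]$ choose $h$ with $h'=F^{-1}\circ k$, and set $U(y)=y_2+h(y_1-y_2)$. Then $U$ is convex, its gradient is $(h',1-h')$, and

$$-a_1h'-a_2(1-h')+\tfrac12(b_1+b_2)^2h''=(k'-1)\,\bar a(h'). \tag{9.1}$$

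Put $d_0=\log\gamma_{12}$ and $d_1=-\log\gamma_{21}$.

Suppose first that $d_1-d_0>\ell_c$. Choose $k$ with $\sup k'<1$ that equals $0$ near $(-\infty,d_0]$ and equals $\ell_c$ near $[d_1,\infty)$. Substitute $y_i=\log V_i$. Since $U-\max\{y_1,y_2\}$ is bounded, $V=e^{qU}$ is proper and positive definite for every $q>0$.

Near a point with $V_i\le\gamma_{ij}V_j$, the function $V$ does not depend on $x_i$. In particular it extends to a candidate. Moreover, if $V\ge C\gamma_u(\|u\|)^q$ with $C$ large, every subsystem on which $V$ depends locally is in its decay region. There $\mathcal LU$ is at most the left-hand side of (9.1), and $\|\mathcal NU\|\le\max_ib_i$. Hence

$$\mathcal LV\le q\Big(-(1-\sup k')\min_ia_i+\frac q2\max_ib_i^2\Big)V,$$

and the bracket is negative for small $q$.

Now suppose that $d_1-d_0<\ell_c$. Choose $\eta>0$ and $k$ with $k'>1$ on $[d_0-\eta,d_1+\eta]$. In Lemma 8.1 take $d=1$, $\beta_1=b_1$ and $\beta_2=-b_2$. Then $\mathcal L_0U$ equals (9.1), and $\Psi_\eta$ is the set where $y_1-y_2$ lies in this interval. The lemma gives the unstable network. ∎

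## 10. Conclusions

The path condition of [3] yields a smooth composite Lyapunov function whose second derivative is controlled, after scaling, independently of the size of the network. The small gain theorem thereby extends to Itô equations, with estimates for each subsystem required only on its decay region.

For linear gains and constant logarithmic rates, the worst-case admissible noise is governed by the spectral radius of an entrywise power of the gain matrix. The threshold has been located within a factor of 35 for maximization, and for summation with equal time scales. For maximization it has also been found asymptotically as $D\to\infty$, and exactly for two subsystems. For general nonlinear gains Theorem 5.2 is only a sufficient condition, and the exact threshold for a given graph with more than two vertices remains open.
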